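\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1.}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\icr}{icr}
\DeclareMathOperator{\sqri}{sqri}
\DeclareMathOperator{\qi}{qi}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

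\title{An infinite-dimensional Banach space in which the quasi-relative interior guarantees strong duality, and a characterization of all such spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} In finite dimensions a convex problem has strong duality as soon as the origin lies in the relative interior of the set of feasible perturbations. The analogous statement for the quasi-relative interior fails in the classical infinite-dimensional spaces, even when that set has a closed affine hull. We construct an infinite-dimensional separable reflexive Banach space in which it holds whenever the affine hull is closed. In this space every nonempty closed convex set with closed affine hull has relative interior points, and every closed generating cone has interior points. We characterize all Banach spaces with these properties by means of basic sequences, and we show that the assumption on the affine hull can be dropped only in finite dimensions. The results are specialized to Fenchel and Lagrange duality. As a by-product we answer a question of Gl\"uck and Weber on ordered Banach spaces.

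\section{Introduction}

A regularity condition of interior-point type asks that the origin lie, in some sense, inside the set $D$ of those perturbations under which a convex problem stays feasible. In finite dimensions the relative interior is enough, and it is never empty. For lower semicontinuous data on Banach spaces the classical substitute has two parts: the affine hull of $D$ is closed, and the origin belongs to the \emph{intrinsic core} of $D$ (see \cite{GT,Z}). The intrinsic core, however, is empty for sets as simple as the positive cone of $\ell^2$. Borwein and Lewis \cite{BL} therefore introduced the larger \emph{quasi-relative interior}, which is nonempty for every nonempty closed convex subset of a separable Banach space. They used it to prove duality theorems for constraints with values in a finite-dimensional space.

Two counterexamples stand in the way of an extension to infinite dimensions. In the one of Gowda and Teboulle \cite{GT} the affine hull of $D$ is not closed. In the one of Daniele and Giuffr\`e \cite{DG} it is all of $\ell^2$, and the failure comes from a generating cone without interior points. The general duality theorems based on the quasi-relative interior accordingly carry a further hypothesis. Bo\c t, Csetnek and Wanka \cite{BCW} and Bo\c t and Csetnek \cite{BC} impose a condition on a set built from the optimal value. Given their other assumptions, it is equivalent to strong duality itself (see \cite[Section 4]{BC} and \cite{Z15}). Cuong, Mordukhovich, Nam and Sandine \cite{CMNS} assume that the quasi-relative interior and the intrinsic core agree for certain sets built from the data.

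This paper asks whether the second obstruction is forced by infinite dimension. The answer is no. We construct an infinite-dimensional Banach space of perturbations in which the intrinsic core in the classical condition can be replaced by the quasi-relative interior, with no further hypothesis (Theorems \ref{main} and \ref{dual}). In this space every closed generating cone has interior points, so the Slater condition formulated with the quasi-relative interior of such a cone always yields a Lagrange multiplier. We know of no earlier infinite-dimensional space for which either statement has been established.

We also determine all spaces that behave in this way. Every closed generating cone in a Banach space $Y$ has interior points if and only if $Y^*$ contains no basic sequence $(a_n)$ satisfying an estimate $\|\sum t_na_n\|\le M\|\sum|t_n|a_n\|$ (Theorem \ref{char}). Unconditional basic sequences satisfy this estimate. Thus the spaces usual in applications are all excluded, and the dual of any infinite-dimensional example has to solve the unconditional basic sequence problem. This is why our construction uses the method of Gowers and Maurey \cite{GM}.

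Section 2 collects notation and the results we quote. Section 3 contains the characterization and the answer to a question from \cite{GW}. The space is constructed in Section 4. In Section 5 we decide, for three regularity conditions, in exactly which spaces they guarantee strong duality in the perturbation scheme of \cite{BC}. The last two sections treat Fenchel and Lagrange duality.

\section{Preliminaries}

All spaces are real. For a Banach space $Y$ we write $B_Y$ for its closed unit ball and $Y^*$ for its dual. Let $U\subseteq Y$ be nonempty and convex. We put $\cone(U)=\bigcup_{t\ge0}tU$ and $\sigma_U(a)=\sup_{u\in U}\la a,u\ra$ for $a\in Y^*$. A point $u\in U$ belongs to
\begin{itemize}
\item $\core(U)$ if $\cone(U-u)=Y$;
\item the intrinsic core $\icr(U)$ if $\cone(U-u)$ is a linear subspace;
\item $\sqri(U)$ if $\cone(U-u)$ is a closed linear subspace;
\item the quasi interior $\qi(U)$ if $\cone(U-u)$ is dense in $Y$;
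\item the quasi-relative interior $\qri(U)$ if $\cl(\cone(U-u))$ is a linear subspace.
\end{itemize}
By the separation theorem, $u\in\qi(U)$ if and only if no nonzero element of $Y^*$ attains its minimum over $U$ at $u$. Hence $\qi(U)=\inte(U)$ whenever $\inte(U)\ne\emptyset$. If $\aff(U)=u+Z$ for a closed subspace $Z$, then $u\in\qri(U)$ means that $\cone(U-u)$ is dense in $Z$. A convex cone $C$ is \emph{generating} if $C-C=Y$, and $C^*$ denotes its positive dual cone. For $e\in C$ we have $\cone(C-e)=C+\R e$.

The set $U$ is \emph{ideally convex} if $\sum t_nu_n\in U$ for every bounded sequence $(u_n)$ in $U$ and all $t_n\ge0$ with $\sum t_n=1$. Closed convex sets are ideally convex. Besides elementary facts on bases (see \cite[Chapter 1]{LT}) we use the following results.

\begin{theorem}\label{quoted} Let $Y$ be a Banach space.
\begin{enumerate}
\item[(i)] (Lifshits, cf.\ \cite[Section 1.3]{Z}) If $U\subseteq Y$ is ideally convex, then $\inte(U)=\core(U)=\inte(\cl(U))$.
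\item[(ii)] (Rosenthal, cf.\ \cite[Section 2.e]{LT}) If $Y$ contains no isomorphic copy of $\ell^1$, then every bounded sequence in $Y$ has a weakly Cauchy subsequence.
\item[(iii)] (cf.\ \cite{HJ,M}) If $Y^*$ contains an isomorphic copy of $\ell^1$, then $Y$ has a quotient isomorphic to $c_0$ or to $\ell^2$.
\end{enumerate}
\end{theorem}

\section{Generalized interiority notions and the geometry of the space}

We consider two properties of a Banach space $Y$, both valid in finite dimensions:
\begin{center}
\begin{tabular}{r|l}
$(I)$ & every closed convex set $U\subseteq Y$ with $\aff(U)=Y$ has interior points;
\end{tabular}
\end{center}
\begin{center}
\begin{tabular}{r|l}
$(RI)$ & every nonempty closed convex set $U\subseteq Y$ for which $\aff(U)$ is closed\\
& has interior points relative to $\aff(U)$.
\end{tabular}
\end{center}
Thus $Y$ has $(RI)$ if and only if all its closed subspaces have $(I)$. In a space with $(RI)$ the sets $\sqri(U)$, $\icr(U)$ and $\qri(U)$ all equal the relative interior of $U$, for every closed convex $U$ with closed affine hull.

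If $Y$ fails $(I)$, then after a translation and an intersection with $B_Y$ we obtain a set as in the next lemma.

\begin{lemma}\label{support} Let $U\subseteq B_Y$ be closed and convex, with $0\in U$, $\aff(U)=Y$ and $\inte(U)=\emptyset$. Put $q=\sigma_U$.
\begin{enumerate}
\item[(i)] There is $\delta>0$ such that, for all finite families $a_i\in Y^*$ and $t_i\in\R$,
\begin{equation}\label{key}
\delta\Big\|\sum t_ia_i\Big\|\le2\Big\|\sum|t_i|a_i\Big\|+2\sum|t_i|\,q(a_i).
\end{equation}
\item[(ii)] For every finite-dimensional subspace $F\subseteq Y$ and every $\e>0$ there is $a\in F^\perp$ with $\|a\|=1$ and $q(a)<\e$.
\end{enumerate}
\end{lemma}

\begin{proof} The function $q$ is sublinear and $0\le q\le\|\cdot\|$.

(i) The set $U-U$ is convex, symmetric and absorbing, so its closure contains a ball $\delta B_Y$ by Baire's theorem. Hence $\delta\|a\|\le q(a)+q(-a)$ for all $a\in Y^*$. Apply $q$ to the two identities
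\[
\pm\sum t_ia_i=-\sum|t_i|a_i+\sum(|t_i|\pm t_i)a_i
\]
and add the resulting inequalities.

(ii) Suppose that $q\ge\e\|\cdot\|$ on $F^\perp$. Enlarging $F$, we may assume that it is spanned by points of $U$. Then $u+rB_F\subseteq U$ for some $u\in F$ and $r>0$. The function $p=\sigma_{U-u}$ agrees with $q$ on $F^\perp$ and satisfies $r\|a|_F\|\le p(a)\le2\|a\|$. Write $a\in Y^*$ as $a'+a''$, where $a''$ is a norm-preserving extension of $a|_F$. Then $\|a''\|\le p(a)/r$ and
\[
\e\|a'\|\le p(a')\le p(a)+2\|a''\|\le(1+2/r)\,p(a).
\]
So $p\ge c\|\cdot\|$ for some $c>0$. By separation $u+cB_Y\subseteq U$, a contradiction.
\end{proof}

We call a sequence $(a_n)$ in a Banach space \emph{positively dominating} if there is $M>0$ such that
\[
\Big\|\sum t_na_n\Big\|\le M\Big\|\sum|t_n|a_n\Big\|
\]
for all finitely supported real sequences $(t_n)$. The property is unaffected by normalizing the vectors. Its relevance comes from the classical duality between generating and normal cones (see \cite{AlT}), which is behind both \eqref{key} and the next lemma.

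\begin{lemma}\label{refl} Let $Y$ be reflexive, let $(a_n)$ be a normalized basic sequence in $Y^*$ and put $C=\{y\in Y:\la a_n,y\ra\ge0\ \forall n\}$.
\begin{enumerate}
\item[(i)] If $\la a_n,e\ra>0$ for all $n$, then $e\in\qi(C)\setminus\inte(C)$.
\item[(ii)] If $(a_n)$ is positively dominating, then $C$ is generating and such a point $e$ exists.
\end{enumerate}
\end{lemma}

\begin{proof} (i) By reflexivity $C^*$ is the norm closed convex cone generated by $(a_n)$. As the sequence is basic, every $a\in C^*$ has the form $\sum t_na_n$ with $t_n\ge0$. So $\la a,e\ra>0$ for $a\in C^*\setminus\{0\}$, which gives $e\in\qi(C)$. A normalized basic sequence in a reflexive space is weakly null. Hence $\la a_n,e\ra\to0$ and $e\notin\inte(C)$.

(ii) Fix $y\in B_Y$. For every $N$ there is $u\in MB_Y$ with $\la a_n,u\ra\ge|\la a_n,y\ra|$ for all $n\le N$. Otherwise, strict separation in $\R^N$ would give $t_1,\dots,t_N\ge0$ with $M\|\sum t_na_n\|<\sum t_n|\la a_n,y\ra|$. This is impossible, because the right-hand side is at most $\|\sum\pm t_na_n\|$ for suitable signs. By weak compactness one $u$ works for all $n$, and $y=u-(u-y)\in C-C$. Consequently each $a_n$ is positive at some $u_n\in C\cap B_Y$, and we take $e=\sum2^{-n}u_n$.
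\end{proof}

For separable nonreflexive spaces the failure of $(I)$ follows from a theorem of Matou\v skov\'a and Stegall \cite{MS}. We need it without separability, and with a point in the quasi interior.

\begin{lemma}\label{nonrefl} Every nonreflexive Banach space $Y$ contains a closed generating convex cone $C$ with $\qi(C)\ne\inte(C)$.
\end{lemma}

\begin{proof} We first find $F\in\{c_0,\ell^2\}$, ordered coordinatewise, a bounded linear operator $T:Y\to F$ and $R>0$ such that
\begin{equation}\label{major}
\mbox{for every $v\in F$ with $\|v\|<1$ there is $u\in RB_Y$ with $Tu\ge v$.}
\end{equation}
If $Y^*$ contains $\ell^1$, take the surjection given by Theorem \ref{quoted}(iii). Otherwise, by Theorem \ref{quoted}(ii) and the Eberlein--\v Smulian theorem, $Y^*$ contains a weakly Cauchy sequence which does not converge weakly. Subtract its weak$^*$ limit and pass to a subsequence. This yields a weak$^*$ null sequence $(a_n)$ and $z\in Y^{**}$ with $\la z,a_n\ra\ge1$ for all $n$. Put $F=c_0$, $Ty=(\la a_n,y\ra)_n$, $R=\|z\|$ and
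\[
A=\{v\in c_0:v\le Tu\mbox{ for some }u\in RB_Y\}.
\]
If $t\in\ell^1$ and $\sigma_A(t)<\infty$, then $t\ge0$ and $\sigma_A(t)=R\|\sum t_na_n\|\ge\sum t_n=\|t\|_1$. Hence $B_{c_0}\subseteq\cl(A)$. Since $A$ is ideally convex, \eqref{major} follows from Theorem \ref{quoted}(i).

Let $C=\{y:Ty\ge0\}$. For $y\in Y$ there is $u$ with $Tu\ge|Ty|$, so $y=u-(u-y)\in C-C$. Choose $e$ such that all coordinates of $Te$ are positive. For $y\in Y$ the negative part of $T(y+se)$ tends to $0$ in $F$ as $s\to+\infty$. By \eqref{major} there are $u_s\to0$ with $y+u_s+se\in C$. Thus $C+\R e$ is dense and $e\in\qi(C)$. If $e$ were an interior point, then by \eqref{major} a multiple of $Te$ would majorize the open unit ball of $F$. This cannot happen, since the coordinates of $Te$ tend to $0$.
\end{proof}

\begin{theorem}\label{char} For a Banach space $Y$ the following statements are equivalent, and they imply that $Y$ is reflexive:
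\begin{enumerate}
\item[(i)] $Y$ has property $(I)$;
\item[(ii)] every closed generating convex cone in $Y$ has interior points;
\item[(iii)] $\qi(C)=\inte(C)$ for every closed generating convex cone $C\subseteq Y$;
\item[(iv)] $Y^*$ contains no positively dominating basic sequence.
\end{enumerate}
Moreover, $Y$ has $(RI)$ if and only if no quotient of $Y^*$ contains a positively dominating basic sequence.
\end{theorem}

\begin{proof} The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are clear. If (iii) holds, then $Y$ is reflexive by Lemma \ref{nonrefl}, and (iv) follows from Lemma \ref{refl}.

Suppose that (i) fails, and take $q$ and $\delta$ from Lemma \ref{support}. We use Mazur's selection procedure. Fix $\eta_n>0$ with $\prod(1+\eta_n)\le2$. By Lemma \ref{support}(ii) choose unit vectors $a_n\in Y^*$ with $q(a_n)\le2^{-n}$, such that $a_{n+1}$ vanishes on a finite subset of $B_Y$ which norms the span of $a_1,\dots,a_n$ up to the factor $1+\eta_n$. Then $(a_n)$ is basic with constant at most $2$, so $|t_k|\le4\|\sum|t_n|a_n\|$ for every $k$. By \eqref{key} the sequence is positively dominating with $M=10/\delta$. Hence (iv) fails.

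For the last assertion, note that duals of closed subspaces of $Y$ are quotients of $Y^*$, and that for reflexive $Y$ all quotients of $Y^*$ arise in this way.
\end{proof}

\begin{example}\rm A space whose dual contains an unconditional basic sequence fails $(I)$. This covers all infinite-dimensional Banach lattices, and all spaces having an infinite-dimensional quotient with an unconditional basis.
\end{example}

If nothing is assumed about the affine hull, no infinite-dimensional space remains. For separable spaces this is classical (see the postscript of \cite{BLbook}).

\begin{corollary}\label{every} Every infinite-dimensional Banach space $Y$ contains a closed convex cone $C$ with $\qi(C)\ne\inte(C)$.
\end{corollary}

\begin{proof} By Lemma \ref{nonrefl} we may assume that $Y$ is reflexive. Take a normalized basic sequence $(a_n)$ in $Y^*$ and, by Baire's theorem, a point $e$ at which no $a_n$ vanishes. Change the signs of the $a_n$ where necessary and apply Lemma \ref{refl}(i).
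\end{proof}

For the closed pointed cone $K$ of an ordered Banach space, the elements of $\qi(K)$ are also called almost interior points. Gl\"uck and Weber \cite[Open Problem 2.5]{GW} ask whether the order ideal $\cone\big((K-w)\cap(w-K)\big)$ of such a point $w$ must be dense when $K$ is generating, or at least when $K$ is generating and normal. In a space with $(I)$ this is true, because $w$ is an interior point. In every other space, for instance in $\ell^2$, both questions have a negative answer.

\begin{proposition}\label{gw} If $Y$ fails $(I)$, then there are a closed generating convex cone $K\subseteq Y$ with a bounded base (hence pointed and normal) and $w\in\qi(K)$ such that $(K-w)\cap(w-K)\subseteq\R w$.
\end{proposition}

\begin{proof} Take a closed generating convex cone $C$ and $e\in\qi(C)\setminus\inte(C)$. Separating $C$ from points close to $e$ gives $c_n\in Y^*$ with $\|c_n\|\to\infty$ and $c_n\ge-1/n$ on $C-e$. By the uniform boundedness principle we may assume, after passing to a subsequence, that $\la c_n,u\ra\ge1$ for some $u\in Y$ and all $n$. The set $P=\{y:\liminf_n\la c_n,y\ra>0\}$ is stable under sums and positive multiples, and it contains $\cone(C-e)+su$ for each $s>0$. So $P$ is dense and $P-P=Y$.

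Choose $b\in Y^*$ and $w\in Y$ with $\la b,w\ra=1$, and let $H=\ker b$. Every point of $H$ is approached by points of $P$ from both sides of $H$, so $P\cap H$ is dense in $H$ by convexity. Write $h\in H$ as $p-p'$ with $p,p'\in P$. If $\la b,p\ra\ne0$, add to both terms a point of $P$ at which $b$ equals $-\la b,p\ra$. This shows that $P\cap H$ spans $H$. Now consider the closed convex set
\[
U=\{y\in B_H:\|y\|\le n\la c_n,y\ra+1/n\ \ \forall n\}.
\]
Clearly $U\cap(-U)=\{0\}$. If $y\in P\cap H$, then $\|y\|\le n\la c_n,y\ra$ for all large $n$, so $ty\in U$ for small $t>0$. Hence $K=\cone(w+U)$ is closed and generating, and $w\in\qi(K)$. Finally, if $w\pm(sw+h)\in K$ with $h\in H$, then $|s|\le1$ and $\pm h\in2U$, so $h=0$.
\end{proof}

\section{An infinite-dimensional space with property $(RI)$}

This section is devoted to the main result.

\begin{theorem}\label{main} There exists an infinite-dimensional separable reflexive Banach space with property $(RI)$.
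\end{theorem}

We construct the dual $E$ of this space. It is a variant of the Gowers--Maurey space \cite{GM} in the mixed Tsirelson form presented in \cite{AT}. The coding goes back to Maurey and Rosenthal \cite{MR} and the rapidly increasing sequences to Schlumprecht \cite{S}. Quotients of such spaces were studied by Ferenczi \cite{F}. We claim no novelty for these tools, but we prove all the estimates needed. The usual arguments work inside a linear subspace. Here the vectors have to be chosen where a support function is small, so only positive combinations are allowed, and all signs will be carried by the functionals.

Let $c_{00}$ be the space of finitely supported real sequences, with unit vectors $e_i$ and the usual pairing. For nonzero $x,y\in c_{00}$ we write $x<y$ if $\max\supp x<\min\supp y$. The restriction of $x$ to an interval $J\subseteq\N$ is denoted by $Jx$. Put
\begin{equation}\label{param}
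n_0=2,\qquad m_j=n_{j-1}^2,\qquad n_j=8\,m_j^2\,n_{j-1}^{m_j+1}\qquad(j\ge1).
\end{equation}
Both sequences increase, $m_j\ge4$ and $n_j\ge2^{m_j}\ge m_j^2$.

There are countably many tuples $\tau=(j,f_1,l_1,\dots,f_d,l_d)$ with $d\ge0$, $j$ odd, each $l_i$ even and each $f_i\in c_{00}$ having rational coordinates. Assign to them pairwise disjoint infinite sets $L(\tau)$ of even integers, all elements of $L(\tau)$ being greater than the first entry $j$ of $\tau$. Let $W$ be the smallest subset of $c_{00}$ satisfying the following rules.
\begin{enumerate}
\item[(a)] $W$ contains every $e_i$. It is stable under $f\mapsto-f$, restrictions to intervals and rational convex combinations.
\item[(b)] If $j$ is even, $0\le d\le n_j$ and $f_1<\dots<f_d$ belong to $W$, then $(f_1+\dots+f_d)/m_j\in W$. Such a vector is said to be \emph{of type $j$}.
\item[(c)] Let $j$ be odd and $d\le n_j$. Call $(f_i,l_i)_{i\le d}$ \emph{$j$-special} if $f_1<\dots<f_d$ and, for every $i$, $l_i\in L(j,f_1,l_1,\dots,f_{i-1},l_{i-1})$ and $f_i$ is of type $l_i$. In this case $\pm J(f_1+\dots+f_d)/m_j\in W$ for every interval $J$. These vectors are said to be \emph{of type $j$}.
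\end{enumerate}
A vector may have several types. Each type is preserved by $f\mapsto-f$ and by restrictions to intervals. By minimality, every element of $W$ has rational coordinates in $[-1,1]$ and is a convex combination of vectors $\pm e_i$ and vectors having a type. A vector of type $j$, even or odd, has the form $(g_1+\dots+g_d)/m_j$ with $d\le n_j$ and $g_1<\dots<g_d$ in $W$. In particular its coordinates are bounded by $1/m_j$.

Let $E$ be the completion of $c_{00}$ under $\|x\|=\sup_{f\in W}\la f,x\ra$, and let $Y$ be the closure of $c_{00}$ in $E^*$. Restrictions to intervals are contractions, so $(e_i)$ is a normalized monotone basis of $E$. By (b),
\[
\|x_1+\dots+x_{n_j}\|\ge\frac1{m_j}\sum_i\|x_i\|\qquad\mbox{for even $j$ and }x_1<\dots<x_{n_j}.
\]
Since $n_j/m_j\to\infty$, the basis is boundedly complete. Therefore $Y^*=E$ isometrically (cf.\ \cite[Proposition 1.b.4]{LT}). The closure of $W$ in $Y$ is convex and symmetric, and its polar is $B_E$. Hence \emph{$W$ is dense in $B_Y$}. We will show that $Y$ has $(RI)$.

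We begin with upper estimates. Let $x_1<\dots<x_N$ have norms at most $c$, and write $x_I=\sum_{i\in I}x_i$ for an interval $I\subseteq\{1,\dots,N\}$. If $f=(g_1+\dots+g_d)/m_k$ is of type $k$, then
\begin{equation}\label{split}
|\la f,x_I\ra|\le\frac1{m_k}\sum_{s=1}^d\big(\|x_{I_s}\|+2c\big),\qquad d\le n_k,
\end{equation}
for some pairwise disjoint, possibly empty, intervals $I_s\subseteq I$. Indeed, let $J_s$ be the smallest interval containing $\supp g_s$ and let $I_s=\{i\in I:\supp x_i\subseteq J_s\}$. For at most two other $i\in I$ does $\supp x_i$ meet $J_s$.

Call $x\in c_{00}$ a \emph{$(c,l)$-vector} if $\|x\|\le c$ and $|\la f,x\ra|\le c/m_k$ for every $f$ of type $k<l$. By \eqref{split},
\begin{equation}\label{average}
\mbox{the mean of $N\ge n_{l-1}$ vectors $x_1<\dots<x_N$ from $B_E$ is a $(3,l)$-vector.}
\end{equation}
Call $x_1<\dots<x_{n_j}$ a \emph{$(c,j)$-rapidly increasing sequence} if there are integers $j<l_1<\dots<l_{n_j}$ such that each $x_i$ is a $(c,l_i)$-vector and $m_{l_i}\ge\|x_1+\dots+x_{i-1}\|_1$.

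\begin{lemma}\label{ris} Let $c\ge1$, let $(x_i)$ be a $(c,j)$-rapidly increasing sequence and let $x$ be its sum. Suppose that $\theta\ge c/m_j^2$ and that
\begin{equation}\label{hyp}
|\la f,x_I\ra|\le\theta|I|+6c\qquad\mbox{for every $f$ of type $j$ and every interval $I$.}
\end{equation}
Then $\|x\|\le2\theta n_j$. Moreover, for $f$ of type $k$ we have $|\la f,x\ra|\le2\theta n_j/m_k$ if $k<j$, and $|\la f,x\ra|\le3c$ if $k>j$.
\end{lemma}

\begin{proof} Let $f$ be of type $k>j$. The indices $i$ with $l_i>k$ contribute at most $n_jc/m_k\le c$ to $\sum_i|\la f,x_i\ra|$. If there are other indices, let $i_0$ be the largest of them. It contributes at most $c$, and the indices $i<i_0$ contribute at most $\|x_1+\dots+x_{i_0-1}\|_1/m_k\le1$. Thus $|\la f,x_I\ra|\le3c$ for every $I$.

Next we prove by induction on $r\ge0$ that, for every interval $I$,
\[
\|x_I\|\le\max\{\theta,2^{-r}c\}\,|I|+6c\,n_{j-1}^r.
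\]
For $r=0$ this follows from the triangle inequality. To pass from $r$ to $r+1$ it is enough to test $x_I$ against the vectors $\pm e_i$ and the vectors having a type. The former give at most $c$. Type $j$ is covered by \eqref{hyp}, and larger types by the first paragraph. For $f$ of type $k<j$, \eqref{split} and the induction hypothesis give
\[
|\la f,x_I\ra|\le\tfrac12\max\{\theta,2^{-r}c\}\,|I|+\tfrac12n_{j-1}\big(6c\,n_{j-1}^r+2c\big),
\]
which is within the required bound.

For $r=m_j$ we obtain $\|x_I\|\le\theta|I|+6c\,n_{j-1}^{m_j}$. By \eqref{param}, $8c\,n_{j-1}^{m_j+1}=c\,n_j/m_j^2\le\theta n_j$. This gives $\|x\|\le2\theta n_j$, and one more application of \eqref{split} gives the estimate for $k<j$.
\end{proof}

The next lemma lets us work in the dual of a closed subspace $Z\subseteq Y$. It will be used together with the inequality
\begin{equation}\label{near}
\la f,x\ra\le\|x|_Z\|+2\dist(f,Z)\|x\|\qquad(f\in B_Y,\ x\in E),
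\end{equation}
which holds because every $z\in Z$ satisfies $\|z\|\le1+\|f-z\|$.

\begin{lemma}\label{hump} Let $Z$ be a closed subspace of $Y$.
\begin{enumerate}
\item[(i)] Let $(\psi_n)$ be a weak$^*$ null sequence in $B_{Z^*}$ with $\liminf\|\psi_n\|>0$. Then there are a subsequence $(\psi_n')$ and vectors $x_1<x_2<\dots$ in $B_E$ with $\|x_n|_Z-\psi_n'\|\to0$.
\item[(ii)] Let $x_1<x_2<\dots$ be bounded in $E$, with $\liminf\|x_n|_Z\|>2\gamma>0$. Then for all $p\in\N$ and $\e>0$ there are $n>p$ and $f\in W$ such that $x_n$ and $f$ are supported in $(p,\infty)$, $\dist(f,Z)<\e$ and $\la f,x_n\ra>\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof} (i) Extend $\psi_n$ to $u_n\in B_E$. As $Y$ is separable, we may assume that $(u_n)$ converges weak$^*$ to some $u\in E$, and then $u|_Z=0$. The vectors $u_n-u$ tend to $0$ coordinatewise. After passing to a further subsequence there are therefore successive finite intervals $J_n$ with $\|(u_n-u)-J_n(u_n-u)\|\to0$. Also $\|J_nu\|\to0$. Take $x_n=J_nu_n$ and discard the finitely many terms that vanish.

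(ii) Choose $z_n\in B_Z$ with $\liminf\la z_n,x_n\ra>2\gamma$. Restrict $n$ to a subsequence along which the first $p$ coordinates of $z_n$ converge. Fix an index $r$ in it such that, for all later $n$, the first $p$ coordinates of $z_n-z_r$ form a vector of norm less than $\e$. Since $z_r\in Y$, we have $\la z_r,x_n\ra\to0$. So for large $n$ the vector $x_n$ is supported in $(p,\infty)$, and $z=(z_n-z_r)/2\in B_Z$ satisfies $\la z,x_n\ra>\gamma$. We obtain $f$ by taking an element of $W$ sufficiently close to $z$ and deleting its first $p$ coordinates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}] The space $Y$ is separable and infinite-dimensional, and reflexivity will follow from Theorem \ref{char}. Suppose that a closed subspace $Z\subseteq Y$ fails $(I)$. Apply Lemma \ref{support} in $Z$ to obtain $q$ and $\delta$. For $x\in E$ we abbreviate $q(x|_Z)$ to $q(x)$. Since $Z$ is separable, Lemma \ref{support}(ii) gives a normalized weak$^*$ null sequence $(\varphi_n)$ in $Z^*$ with $q(\varphi_n)\to0$.

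An \emph{$\e$-pair} is a pair $(x,f)\in c_{00}\times W$ with $q(x)<\e$ and $\dist(f,Z)<\e$. Its support is $\supp x\cup\supp f$. Pairs are called \emph{successive} if each support ends before the next one begins.

\medskip
\emph{Step 1. For all $l,p\in\N$ and $\e>0$ there is an $\e$-pair $(u,g)$, supported in $(p,\infty)$, such that $u$ is a $(3,l)$-vector and $\la g,u\ra>1/4$.}

By Ramsey's theorem and a diagonal argument, as in \cite{BS}, we may assume that for every $d$ the limit
\[
\alpha(d)=\lim\|\varphi_{r_1}+\dots+\varphi_{r_d}\|\qquad(r_1<\dots<r_d,\ r_1\to\infty)
\]
exists. We claim that
\begin{equation}\label{alpha}
\alpha(d)\ge\frac d{3m_j}\qquad\mbox{for even $j$ and $d\le n_j$.}
\end{equation}
Let $(x_n)$ be obtained from $(\varphi_n)$ by Lemma \ref{hump}(i). By Lemma \ref{hump}(ii) there are successive pairs $(x_{r_i},f_i)$, $i\le d$, with $\la f_i,x_{r_i}\ra>1/3$, with $r_1$ arbitrarily large and with all $\dist(f_i,Z)$ arbitrarily small. Now \eqref{alpha} follows from \eqref{near}, applied to $(f_1+\dots+f_d)/m_j\in W$ and $x_{r_1}+\dots+x_{r_d}$.

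Put $N=n_{l-1}\ge2$. We use James's blocking argument to find $d$ with $\alpha(Nd)>\frac N2\alpha(d)$. If there were none, then $\alpha(N^s)\le(N/2)^s$ for all $s$. For even $j$ let $s$ be the least integer with $2^s>3m_j$. If $j$ is large, then $N^s\le(6m_j)^{\log_2N}\le2^{m_j}\le n_j$, and \eqref{alpha} gives $\alpha(N^s)>(N/2)^s$, a contradiction.

Fix such a $d$, and choose $\beta>\alpha(d)$ with $\alpha(Nd)>N\beta/2$. The sequence
\[
\psi_n=(\varphi_{nd+1}+\dots+\varphi_{nd+d})/\beta
\]
is weak$^*$ null, $q(\psi_n)\to0$ and $\|\psi_n\|\to\alpha(d)/\beta\in(0,1)$. Apply Lemma \ref{hump}(i) to a tail of it, and let $u_1<u_2<\dots$ be the means of consecutive groups of $N$ of the resulting vectors. They are $(3,l)$-vectors by \eqref{average}. Moreover, $q(u_n)\to0$ and $\|u_n|_Z\|\to\alpha(Nd)/(N\beta)>1/2$. Lemma \ref{hump}(ii) completes the step.

\medskip
\emph{Step 2. For every even $l$, every $p\in\N$ and every $\e>0$ there is an $\e$-pair $(x,f)$, supported in $(p,\infty)$, such that $f$ is of type $l$, $\la f,x\ra=1$, $\|x\|\le24$ and}
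\begin{equation}\label{exact}
|\la g,x\ra|\le\frac{24}{\min\{m_k,m_l\}}\qquad\mbox{\emph{for every $g$ of type $k\ne l$.}}
\end{equation}

By Step 1 choose recursively successive $\e'$-pairs $(u_i,g_i)$, $i\le n_l$, supported in $(p,\infty)$, such that $\la g_i,u_i\ra>1/4$ and $(u_i)$ is a $(3,l)$-rapidly increasing sequence. Put
\[
v=\frac{m_l}{n_l}\sum_iu_i,\qquad f=\frac1{m_l}\sum_ig_i.
\]
Then $f$ is of type $l$ and $\la f,v\ra>1/4$. A vector of type $l$ is at most $3/m_l$ in absolute value on each $u_i$, so Lemma \ref{ris} applies with $c=3$ and $\theta=3/m_l$. It yields $\|v\|\le6$. For $g$ of type $k$ it yields $|\la g,v\ra|\le6/m_k$ if $k<l$, and $|\la g,v\ra|\le9m_l/n_l\le6/m_l$ if $k>l$. Take $x=v/\la f,v\ra$. Since $q(x)\le4m_l\e'$ and $\dist(f,Z)\le n_l\e'$, this is an $\e$-pair if $\e'$ is small.

\medskip
\emph{Step 3. A special sequence with a small sum.}

Fix an odd $j$ and $\e>0$, and put $c=24$. We choose $l_i$, $x_i$ and $f_i$ recursively for $i\le n_j$. First take $l_i$ in the infinite set $L(j,f_1,l_1,\dots,f_{i-1},l_{i-1})$, larger than the earlier ones and with $m_{l_i}\ge\|x_1+\dots+x_{i-1}\|_1$. Then take an $\e$-pair $(x_i,f_i)$ from Step 2 with $l=l_i$, supported after the earlier pairs. If $i$ is odd, replace $f_i$ by $-f_i$ before continuing. In this way $(f_i,l_i)$ is $j$-special, $(x_i)$ is a $(c,j)$-rapidly increasing sequence, and $\la f_i,x_i\ra=(-1)^i$.

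We verify \eqref{hyp}. Let $(g_s,k_s)_{s\le d}$ be $j$-special and let $I$ and $J$ be intervals. Let $t$ be the first index with $(g_t,k_t)\ne(f_t,l_t)$, or $t=d+1$ if there is none. Then
\[
\sum_{s<t}\la Jg_s,x_I\ra=\sum_{s<t,\ s\in I}\la Jf_s,x_s\ra.
\]
In the last sum the indices with $Jf_s=f_s$ form an interval and contribute an alternating sum, of absolute value at most $1$. At most two other terms are nonzero. So the sum is bounded in absolute value by $1+2c$.

If $k_s=l_i$, then the disjointness of the sets $L(\tau)$ forces $s=i$ and $(g_r,k_r)=(f_r,l_r)$ for all $r<s$, and hence $s\le t$. Therefore, if $s\ge t$ and $(s,i)\ne(t,t)$, the integers $k_s$ and $l_i$ are distinct and greater than $j$. For these pairs \eqref{exact} gives $|\la Jg_s,x_i\ra|\le c/m_{j+1}=c/n_j^2$, so together they contribute at most $c$. The pair $(t,t)$ contributes at most $c$. Altogether
\[
|\la J(g_1+\dots+g_d),x_I\ra|\le1+4c\le6c.
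\]
Thus Lemma \ref{ris} applies with $\theta=c/m_j^2$ and gives
\begin{equation}\label{small}
\Big\|\sum_ix_i\Big\|\le\frac{48\,n_j}{m_j^2}.
\end{equation}

\medskip
\emph{Step 4. The contradiction.}

Let $x'=\sum_i(-1)^ix_i$ and $f=(f_1+\dots+f_{n_j})/m_j\in W$. Then $\la f,x'\ra=n_j/m_j$, $\|x'\|\le24n_j$ and $\dist(f,Z)\le n_j\e$. From \eqref{near}, \eqref{key} and \eqref{small} we get
\[
\delta\Big(\frac{n_j}{m_j}-48n_j^2\e\Big)\le\delta\,\|x'|_Z\|\le\frac{96\,n_j}{m_j^2}+2n_j\e.
\]
As $\e>0$ was arbitrary, $\delta m_j\le96$ for every odd $j$. This is impossible, since $m_j\to\infty$.
\end{proof}

\section{General strong duality results}

Let $X$ and $Y$ be Banach spaces and let $\Phi:X\times Y\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. As in \cite{BC,Z} we consider the problems
\[
(P_\Phi)\quad\inf_{x\in X}\Phi(x,0)\qquad\mbox{and}\qquad(D_\Phi)\quad\sup_{y^*\in Y^*}\{-\Phi^*(0,y^*)\},
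\]
where $\Phi^*$ is the conjugate of $\Phi$. \emph{Strong duality} means that the optimal values $v(P_\Phi)$ and $v(D_\Phi)$ agree and that the supremum is attained. Put $D=\pr_Y(\dom\Phi)$. The classical theorem (cf.\ \cite[Theorem 2.7.1]{Z}) states that strong duality holds if $0\in\sqri(D)$, that is, if $\aff(D)$ is closed and $0\in\icr(D)$. We study the following conditions:
\begin{center}
\begin{tabular}{r|l}
$(RC^\Phi_a)$ & $\aff(D)$ is closed and $0\in\qri(D)$;
\end{tabular}
\end{center}
\begin{center}
\begin{tabular}{r|l}
$(RC^\Phi_b)$ & $\aff(D)=Y$ and $0\in\qi(D)$;
\end{tabular}
\end{center}
\begin{center}
\begin{tabular}{r|l}
$(RC^\Phi_c)$ & $0\in\qi(D)$.
\end{tabular}
\end{center}
The first is the condition $(RC^\Phi_4)$ of \cite{BC} with $\icr$ replaced by $\qri$. The third is the condition $(RC^\Phi_6)$ of \cite{BC} without the part that involves $v(P_\Phi)$. We call a condition \emph{sufficient in $Y$} if it implies strong duality for all $X$ and $\Phi$ as above. One example will give all the negative statements.

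\begin{example}\label{gap}\rm Let $Z$ be a closed subspace of $Y$ and let $C\subseteq Z$ be a closed convex cone. Suppose that $e\in\qi(C)\setminus\inte(C)$, both taken in $Z$. The cone $C+\R e$ is dense in $Z$, and by Theorem \ref{quoted}(i) it misses some $z\in Z$. For $X=\R^2$ define
\[
\Phi((s,t),y)=\begin{cases}-s,&\mbox{if }0\le s\le1\mbox{ and }y+sz+te\in C,\\+\infty,&\mbox{otherwise.}\end{cases}
\]
Then $D=C+\R e-[0,1]z$ is dense in $Z$, so $0\in\qri(D)$, and $0\in\qi(D)$ if $Z=Y$. If $C-C=Z$, then $\aff(D)=Z$.

By the choice of $z$, every feasible point of $(P_\Phi)$ has $s=0$. So $v(P_\Phi)=0$. If $\Phi^*(0,y^*)<+\infty$, then $y^*$ is bounded above on $C+\R e$ and hence vanishes on $Z$. For every $y^*$ vanishing on $Z$ we have $\Phi^*(0,y^*)=1$. Thus $v(D_\Phi)=-1$.
\end{example}

\begin{theorem}\label{dual} Let $Y$ be a Banach space.
\begin{enumerate}
\item[(a)] $(RC^\Phi_a)$ is sufficient in $Y$ if and only if $Y$ has $(RI)$.
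\item[(b)] $(RC^\Phi_b)$ is sufficient in $Y$ if and only if $Y$ has $(I)$.
\item[(c)] $(RC^\Phi_c)$ is sufficient in $Y$ if and only if $Y$ is finite-dimensional.
\end{enumerate}
In particular, $(RC^\Phi_a)$ and $(RC^\Phi_b)$ are sufficient in the space of Theorem \ref{main}.
\end{theorem}

\begin{proof} Suppose that $Y$ has the stated property and that the corresponding condition is fulfilled. In each case $Z=\aff(D)$ is a closed linear subspace with property $(I)$, and $\cone(D)$ is dense in $Z$. Choose $x_0$ with $\Phi(x_0,0)<+\infty$ and put
\[
V=\{y\in Y:\Phi(x,y)\le\Phi(x_0,0)+1\mbox{ for some }x\in x_0+B_X\}.
\]
This set contains $0$. It is ideally convex, because $X$ is complete and the sublevel sets of $\Phi$ are closed and convex. By convexity $\cone(V)=\cone(D)$, so $\aff(\cl(V))=Z$. Property $(I)$ shows that $\cl(V)$ has interior points in $Z$. The origin lies in its quasi interior in $Z$, and therefore in its interior. By Theorem \ref{quoted}(i), $V$ is a neighbourhood of $0$ in $Z$. Hence $0\in\sqri(D)$ and strong duality holds.

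The converse statements follow from Example \ref{gap}. In (a) take a closed subspace $Z$ failing $(I)$, in (b) take $Z=Y$, and in both cases obtain $C$ from Theorem \ref{char}(iii). In (c) take $Z=Y$ and use Corollary \ref{every}.
\end{proof}

\begin{remark}\rm The condition $0\in\qri(D)$ says that $0\in D$ and that every continuous functional which is nonnegative on $D$ vanishes on $D$. This is the usual dual test for the relative interior in finite dimensions. The proof shows that in a space with $(RI)$ the same test, together with closedness of $\aff(D)$, is equivalent to the classical regularity condition.
\end{remark}

\section{Fenchel duality}

For proper, convex and lower semicontinuous functions $f$ and $g$ on a Banach space $Y$ consider
\[
(P_F)\quad\inf_{y\in Y}\{f(y)+g(y)\}\qquad\mbox{and}\qquad(D_F)\quad\sup_{y^*\in Y^*}\{-f^*(-y^*)-g^*(y^*)\}.
\]
This pair arises from $\Phi(x,y)=f(x)+g(x-y)$, for which $D=\dom f-\dom g$. We write $(RC^F_a)$, $(RC^F_b)$ and $(RC^F_c)$ for the resulting conditions. For instance:
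\begin{center}
\begin{tabular}{r|l}
$(RC^F_a)$ & $\aff(\dom f-\dom g)$ is closed and $0\in\qri(\dom f-\dom g)$.
\end{tabular}
\end{center}

\begin{theorem} The condition $(RC^F_a)$ implies strong duality for all such $f$ and $g$ if and only if $Y$ has $(RI)$. The condition $(RC^F_b)$ does so if and only if $Y$ has $(I)$, and $(RC^F_c)$ does so if and only if $Y$ is finite-dimensional.
\end{theorem}

\begin{proof} Sufficiency is contained in Theorem \ref{dual}. For necessity take $Z$, $C$, $e$ and $z$ as in its proof and in Example \ref{gap}. The vectors $e$ and $z$ are linearly independent, since $e=0$ would force $C=Z$. Let $f$ be the indicator function of $C$. Let $g(sz+te)=-s$ for $s\in[0,1]$ and $t\in\R$, and $g=+\infty$ elsewhere. Then $\dom f-\dom g$ is the set $D$ of Example \ref{gap}, and $v(P_F)=0$. The dual objective equals
\[
\inf\{\la y^*,y-sz-te\ra-s:\ y\in C,\ s\in[0,1],\ t\in\R\}.
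\]
This is $-1$ if $y^*$ vanishes on $Z$, and $-\infty$ otherwise. So $v(D_F)=-1$.
\end{proof}

\begin{remark}\rm Let $g$ be the indicator function of a point. Then the theorem shows that, on a space with $(RI)$, a proper, convex and lower semicontinuous function whose domain has a closed affine hull is subdifferentiable at every point of the quasi-relative interior of its domain.
\end{remark}

\section{Lagrange duality}

Let the Banach space $Y$ be ordered by a closed convex cone $C$. Let $S$ be a nonempty convex subset of a separated locally convex space, $f:S\to\R$ a convex function and $g:S\to Y$ a $C$-convex map. No continuity or closedness is required of $S$, $f$ and $g$. Consider
\[
(P_L)\quad\inf\{f(x):x\in S,\ g(x)\in-C\}\qquad\mbox{and}\qquad(D_L)\quad\sup_{y^*\in C^*}\inf_{x\in S}\{f(x)+\la y^*,g(x)\ra\}.
\]
Slater's condition, that $g(x')\in-\inte(C)$ for some $x'\in S$, implies strong duality (cf.\ \cite[Section 6]{BC}). Its counterpart for the quasi-relative interior is
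\begin{center}
\begin{tabular}{r|l}
$(RC^L)$ & $C-C=Y$ and there is $x'\in S$ with $g(x')\in-\qri(C)$.
\end{tabular}
\end{center}

\begin{theorem} For a Banach space $Y$ the following statements are equivalent:
\begin{enumerate}
\item[(i)] $(RC^L)$ implies strong duality for all $C$, $S$, $f$ and $g$ as above;
\item[(ii)] $(RC^L)$ implies $v(P_L)=v(D_L)$ for all $C$, whenever $S=[0,1]\times\R$ and $f$ and $g$ are restrictions of linear maps on $\R^2$;
\item[(iii)] $Y^*$ contains no positively dominating basic sequence.
\end{enumerate}
They hold in the infinite-dimensional space of Theorem \ref{main}.
\end{theorem}

\begin{proof} If (iii) holds and $C$ is generating, then $\qri(C)=\qi(C)=\inte(C)$ by Theorem \ref{char}. So $(RC^L)$ implies Slater's condition, and (i) follows. Clearly (i) implies (ii).

If (iii) fails, Theorem \ref{char} gives a closed generating convex cone $C$ and $e\in\qi(C)\setminus\inte(C)$. Choose $z\notin C+\R e$ as in Example \ref{gap}, and put $f(s,t)=-s$ and $g(s,t)=-sz-te$. Then $(RC^L)$ holds with $x'=(0,1)$, and $v(P_L)=0$. For $y^*\in C^*\setminus\{0\}$ we have $\la y^*,e\ra>0$, so the inner infimum in $(D_L)$ is $-\infty$. For $y^*=0$ it is $-1$. Hence $v(D_L)=-1$ and (ii) fails.
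\end{proof}

\begin{remark}\rm The example of Daniele and Giuffr\`e \cite{DG}, recalled in \cite[Section 6]{BC}, satisfies $(RC^L)$ in $\ell^2$ and has a duality gap. The theorem shows that a gap under $(RC^L)$ occurs, already for a linear problem in two variables, in every nonreflexive space and in every space whose dual contains an unconditional basic sequence. By Theorem \ref{main}, it does not occur in every infinite-dimensional space.
\end{remark}

\end{document}
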